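\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Reward}{Reward}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Convergence Proof for COCOB\\Through a Gaussian Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Coin betting yields stochastic gradient methods that have no learning rate.
The COCOB algorithm of Orabona and Tommasi is one of them, and it converges at a data-dependent
rate on convex and weakly quasi-convex functions. Its analysis, however, rests on a long one-round
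calculation and on a Fenchel conjugate estimated through the Lambert function.
In this paper, we give a one-page proof that needs neither. We write the lower bound on the wealth
as a Gaussian integral, so that the one-round inequality follows from convexity and
$\cosh\lambda\leq e^{\lambda^2/2}$. We then turn wealth into regret with one use of $\ln z\leq z$.
The proof is self-contained, applies to the unmodified algorithm, and loses nothing in the constants.
\end{abstract}

\section{Introduction}

The best learning rate for stochastic subgradient descent depends on the distance from the initial
point to a minimizer, which is rarely known. Coin-betting algorithms avoid this choice by treating
the iterates as the bets of a gambler and the negative gradients as the outcomes of a
coin~\citep{OrabonaP16}. COCOB, introduced by \citet{OrabonaT17}, runs one gambler for each
coordinate. Each of them bets a fraction of its wealth given by a sigmoid, and the resulting
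convergence rate improves when the gradients are sparse.

The algorithm is simple, but its analysis is less so. The original proof bounds the growth of the
logarithm of the wealth through a chain of estimates of rational expressions. This leaves an error
term in every round, and the sum of these terms is bounded separately. The wealth is then converted
into a convergence rate by an imported lemma on Fenchel conjugates, which in turn depends on
estimates of the Lambert function.

In this paper we show that these three pieces of work can be avoided. After fixing the notation
(Section~\ref{sec:def}), we compare the wealth with a Gaussian integral, which also explains where
the sigmoid comes from (Section~\ref{sec:coin}). In Section~\ref{sec:cocob} we state the convergence
theorem, in a slightly stronger form than the original one, and in Section~\ref{sec:comparison} we
compare the two proofs step by step. The complete proof is in Appendix~\ref{sec:proof}. It invokes
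no result from the literature on online learning.

\section{Related Work}
\label{sec:rel}

Potentials that grow like $\exp(\theta^2/(2t))$ have long been used in parameter-free learning, both
with expert advice~\citep{ChaudhuriFH09,FreundHPQW26} and in unconstrained
domains~\citep{McMahanO14}. \citet{OrabonaP16} discuss $\exp(\theta^2/(2t))/\sqrt{t}$ as a betting
potential, and they derive the fraction to bet from the values of a potential after heads and after
tails. \citet{LuoS15} replace the time $t$ with a sum of absolute values, and \citet{JunOWW17} use
such a potential for betting with sleeping experts. The closest work is that of \citet{OrabonaT17},
whose proof is the only one of this theorem that we know. We keep its induction on the wealth and
its use of convexity to reduce to the outcomes $\pm1$, a device also found in \citet{LuoS15}.

Another line of work builds potentials by averaging exponentials. The integral that we use is the
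normal mixture of \citet{Robbins70}, and its combination with $\cosh\lambda\leq e^{\lambda^2/2}$ is
classical in sequential analysis. Mixtures over learning rates were used for expert advice by
\citet{ChernovV10} and \citet{KoolenE15}, and for coin betting by \citet{JunO19}. In those papers the
mixture serves to design a new algorithm. Here it appears only in the analysis of an existing one.

The passage from wealth to regret is usually made by Fenchel duality~\citep{McMahanO14}. For a
Gaussian potential, the conjugate is expressed through the Lambert function and then
estimated; see \citet[Lemma~18]{OrabonaP16} and \citet[Appendix~A]{Orabona26}. We instead solve the
wealth inequality for the sum of the outcomes, as is customary with expert
advice~\citep{LuoS15,OrabonaP16}, and then split a logarithm.

Finally, other routes to parameter-free guarantees are available, such as betting with the Online
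Newton Step~\citep{CutkoskyO18} and the recent conic lifting of \citet{GrandClementKO26}, which
recovers Krichevsky--Trofimov betting. They produce iterates different from those of COCOB, so they
do not prove the theorem considered here.

\section{Definitions}
\label{sec:def}

Let $F:\R^d\to\R$ have a global minimizer $\bw^*$. If $F$ is convex, $\partial F(\bw)$ is the set of
its \emph{subgradients} at $\bw$, that is, of the vectors $\bv$ with
$F(\bw)-F(\bu)\leq(\bw-\bu)^\top\bv$ for all $\bu$. Following \citet[Section~2]{HardtMR18}, a
differentiable $F$ is \emph{$\tau$-weakly-quasi-convex} with respect to $\bw^*$, for $\tau>0$, if
\begin{equation}
\label{eq:wqc}
\tau\,\bigl(F(\bw)-F(\bw^*)\bigr)\leq(\bw-\bw^*)^\top\nabla F(\bw)
\qquad\text{for all }\bw\in\R^d~.
\end{equation}
We write $\E_t$ for the expectation conditional on the rounds before $t$, which determine the
iterate $\bw_t$. A random vector $\bg_t$ is a \emph{negative stochastic subgradient} at $\bw_t$ if
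$-\E_t[\bg_t]\in\partial F(\bw_t)$ in the convex case, and if $-\E_t[\bg_t]=\nabla F(\bw_t)$ in the
weakly quasi-convex case.

\paragraph{The betting game.}
A gambler has initial wealth $W_0=1$. In round $t$, the gambler stakes a signed amount $x_t$, sees an
arbitrary outcome $c_t\in[-1,1]$, and gains $c_tx_t$. We keep track of
\begin{equation}
\label{eq:game}
W_t=1+\sum_{s=1}^t c_sx_s,\qquad
\theta_t=\sum_{s=1}^t c_s,\qquad
G_t=1+\sum_{s=1}^t|c_s|~.
\end{equation}
The \emph{regret} with respect to $u\in\R$ is $\sum_{t=1}^T c_t(u-x_t)=1+u\theta_T-W_T$.

\section{Coin Betting through a Gaussian Integral}
\label{sec:coin}

The regret is small if the wealth is large whenever $|\theta_T|$ is large. Our target for the wealth
is, for $\theta\in\R$ and $G>0$,
\begin{equation}
\label{eq:phi}
\Phi(\theta,G):=\frac{1}{\sqrt{G}}\exp\left(\frac{\theta^2}{2G}\right)
=\frac{1}{\sqrt{2\pi}}\int_{\R}e^{\lambda\theta-\lambda^2G/2}\,d\lambda,
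\end{equation}
where the equality is obtained by completing the square. The gambler starts exactly on target,
because $\Phi(0,1)=1$.

To see how to stay there, consider an outcome in $\{-1,1\}$. From the state $(\theta,G)$, the gambler
needs $\Phi_+=\Phi(\theta+1,G+1)$ after heads and $\Phi_-=\Phi(\theta-1,G+1)$ after tails. This is
achieved by owning the average $(\Phi_++\Phi_-)/2$ and betting the fraction
\[
\frac{\Phi_+-\Phi_-}{\Phi_++\Phi_-}=\tanh\frac{\theta}{G+1},
\]
as one reads from the closed form in \eqref{eq:phi}. This fraction is exactly the sigmoid of COCOB.

The integral form supplies the two remaining facts. The required average is at most $\Phi(\theta,G)$,
so the gambler can afford it. Also, $\Phi$ is jointly convex, so outcomes inside $(-1,1)$ are no
harder than heads and tails. Both facts hold for the integrand at each fixed $\lambda$.

\section{The Convergence of COCOB}
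\label{sec:cocob}

Algorithm~\ref{alg:cocob} is Algorithm~1 of \citet{OrabonaT17}. We have only rewritten the sigmoid
$\sigma(z)=1/(1+e^{-z})$ through the identity $2\sigma(2z)-1=\tanh z$.

\begin{algorithm}[t]
\caption{COCOB \citep{OrabonaT17}}
\label{alg:cocob}
\begin{algorithmic}[1]
\STATE{Input: bounds $L_1,\dots,L_d>0$, initial point $\bw_1\in\R^d$, number of rounds $T$}
\STATE{Set $G_{0,i}=L_i$, $\theta_{0,i}=0$, and $\Reward_{0,i}=0$ for all $i$}
\FOR{$t=1,\dots,T$}
\STATE{Receive a negative stochastic subgradient $\bg_t$ at $\bw_t$}
\FOR{$i=1,\dots,d$}
\STATE{$G_{t,i}=G_{t-1,i}+|g_{t,i}|$ \ and \ $\theta_{t,i}=\theta_{t-1,i}+g_{t,i}$}
\STATE{$\Reward_{t,i}=\Reward_{t-1,i}+(w_{t,i}-w_{1,i})\,g_{t,i}$}
\STATE{$w_{t+1,i}=w_{1,i}+\frac{1}{L_i}\tanh\left(\frac{\theta_{t,i}}{G_{t,i}+L_i}\right)(L_i+\Reward_{t,i})$}
\ENDFOR
\ENDFOR
\STATE{Output $\bar{\bw}_T=\frac1T\sum_{t=1}^T\bw_t$, or $\bw_I$ with $I$ drawn independently and uniformly from $\{1,\dots,T\}$}
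\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{theo:main}
Let $F:\R^d\to\R$ be $\tau$-weakly-quasi-convex with respect to $\bw^*$, and suppose that
$|g_{t,i}|\leq L_i$ for all $t$ and $i$. Then Algorithm~\ref{alg:cocob} satisfies
\[
\E[F(\bw_I)]-F(\bw^*)\leq\frac{1}{\tau T}\sum_{i=1}^d\left(L_i+|w^*_i-w_{1,i}|
\sqrt{\E\left[L_i\,G_{T,i}\ln\left(1+\frac{G_{T,i}^2\,(w^*_i-w_{1,i})^2}{L_i^2}\right)\right]}\right).
\]
If $F$ is convex, and not necessarily differentiable, the bound holds with $\tau=1$ for both $\bw_I$
and $\bar{\bw}_T$.
\end{theorem}

The bound in Theorem~1 of \citet{OrabonaT17} has $G_{T,i}+L_i$ in place of both occurrences of
$G_{T,i}$, so it follows from ours by monotonicity. This small gain is incidental, and it is already
implicit in the calculation behind their Lemma~2.

The proof, given in the Appendix, has two lemmas. One converts the inequality
$W_T\geq\Phi(\theta_T,G_T)$ into a regret bound. The other shows that each round preserves this
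inequality, by the argument of Section~\ref{sec:coin}. What remains is the usual sum over the
coordinates~\citep{StreeterM10} and the online-to-batch conversion~\citep{CesaBianchiCG04}.

\paragraph{Two misprints in the original statement.}
Theorem~\ref{theo:main} departs from the text of \citet{OrabonaT17} in two places where a literal
reading would be false.

First, their factor $1/\tau$ agrees with definition \eqref{eq:wqc}, which they cite, but they print
the definition with $\tau$ on the other side. Under that convention, Theorem~\ref{theo:main} applies
with $1/\tau$ in place of $\tau$ and gives the factor $\tau$, as does their appendix. The factor
$1/\tau$ is then impossible: $F(w)=\sqrt{1+w^2}$ satisfies the printed definition for every
$\tau\geq1$, and the bound would fail for $T=1$, $w_1=1$, and $\tau$ large.

Second, their convex case is printed with $\bw_T$, whereas their algorithm returns $\bar{\bw}_T$ and
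their proof concerns $\bar{\bw}_T$. The bound can fail for the last iterate. Take $d=1$, $F(w)=|w|$,
$L_1=1$, $w_1=0$, and $T=4$. The values $g_1=g_2=0$ and $g_3=1$ are negative subgradients at
$w_1=w_2=w_3=0$. They give $F(w_4)=\tanh\frac13>\frac14$, while the bound equals $\frac14$.

\section{Comparison of the Proofs and Future Work}
\label{sec:comparison}

Table~\ref{tab:comparison} lists the steps in which the two proofs differ. The induction and the
reduction from optimization to regret are common to both.

\begin{table}[ht]
\centering
\small
\begin{tabular}{p{0.19\textwidth}p{0.41\textwidth}p{0.30\textwidth}}
\toprule
Step & \citet{OrabonaT17} & This paper\\
\midrule
One round &
Chord bounds for an auxiliary function, expansion of rational terms, a Taylor estimate, and a sign
check of the remainder &
$\cosh\lambda\leq e^{\lambda^2/2}$ and convexity, both applied to the integrand\\
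\addlinespace
Accumulated error &
A sum carried in the potential and later compared with a logarithm &
None\\
\addlinespace
Wealth to regret &
Fenchel duality and an imported bound on the conjugate, based on the Lambert function &
$\ln z\leq z$ and a square root\\
\bottomrule
\end{tabular}
\caption{The work done in each proof.}
\label{tab:comparison}
\end{table}

The Taylor estimate in the original proof is in fact equivalent to
$\cosh\lambda\leq e^{\lambda^2/2}$. The saving comes from where it is applied. When it is applied to
the bet, the result must still be compared with the change of $\theta^2/(2G)$, and this comparison
produces both the rational terms and the accumulated error. When it is applied under the integral,
it bounds the next value of the potential directly, including the factor $1/\sqrt{G}$.

Like the original theorem, our result assumes that the bounds $L_i$ are known. It does not cover
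COCOB-Backprop, the variant of \citet{OrabonaT17} that estimates them during training. Whether a
mixture potential can give a guarantee for that variant is a question we leave for future work.

\clearpage
\appendix

\section{Proof of Theorem~\ref{theo:main}}
\label{sec:proof}

We need two properties of the function $\Phi$ in \eqref{eq:phi}. In both, $\theta\in\R$ and $G>0$.

\begin{lemma}
\label{lemma:regret}
If $W\geq\Phi(\theta,G)$, then $u\theta-W\leq|u|\sqrt{G\ln(1+G^2u^2)}$ for all $u\in\R$.
\end{lemma}
\begin{proof}
Since $W>0$, we may assume $u\neq0$. The hypothesis gives $\theta^2\leq G\ln(GW^2)$. Hence, by
$\ln z\leq z$,
\[
u^2\theta^2\leq u^2G\ln(G^2u^2)+u^2G\ln\frac{W^2}{u^2G}\leq u^2G\ln(1+G^2u^2)+W^2~.
\]
Take square roots and use $\sqrt{a+b}\leq\sqrt a+\sqrt b$.
\end{proof}

\begin{lemma}
\label{lemma:round}
If $\beta=\tanh\frac{\theta}{G+1}$ and $|c|\leq1$, then
$\Phi(\theta+c,G+|c|)\leq(1+\beta c)\,\Phi(\theta,G)$.
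\end{lemma}
\begin{proof}
Let $\Phi_\pm=\Phi(\theta\pm1,G+1)$. The closed form in \eqref{eq:phi} gives
$\Phi_+/\Phi_-=e^{2\theta/(G+1)}=\frac{1+\beta}{1-\beta}$. Therefore
\[
\frac{\Phi_\pm}{1\pm\beta}=\frac{\Phi_++\Phi_-}{2}
=\frac{1}{\sqrt{2\pi}}\int_\R\frac{\cosh\lambda}{e^{\lambda^2/2}}\,
e^{\lambda\theta-\lambda^2G/2}\,d\lambda\leq\Phi(\theta,G),
\]
because $\cosh\lambda=\sum_{k}\frac{\lambda^{2k}}{(2k)!}\leq\sum_k\frac{\lambda^{2k}}{2^kk!}=e^{\lambda^2/2}$.
Moreover, $\Phi$ is jointly convex, being an integral of exponentials of linear functions of
$(\theta,G)$. So, choosing the sign for which $c=\pm|c|$,
\[
\Phi(\theta+c,G+|c|)\leq(1-|c|)\,\Phi(\theta,G)+|c|\,\Phi_\pm\leq(1+\beta c)\,\Phi(\theta,G)~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Fix a coordinate $i$, and consider the game \eqref{eq:game} with $c_t=g_{t,i}/L_i$ and
$x_t=w_{t,i}-w_{1,i}$. Then $\theta_t=\theta_{t,i}/L_i$, $G_t=G_{t,i}/L_i$, and
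$W_t=1+\Reward_{t,i}/L_i$. With $\beta_t=\tanh\frac{\theta_t}{G_t+1}$, the update of
Algorithm~\ref{alg:cocob} reads $x_{t+1}=\beta_tW_t$, and this also holds for $t=0$. Thus
$W_{t+1}=(1+\beta_tc_{t+1})W_t$, where the factor lies in $(0,2)$. Since $W_0=1=\Phi(\theta_0,G_0)$,
Lemma~\ref{lemma:round} and induction give $W_t\geq\Phi(\theta_t,G_t)$ for all $t$.
Lemma~\ref{lemma:regret} with $u_i=w_i^*-w_{1,i}$ now yields, for every sequence of gradients,
\begin{equation}
\label{eq:coordinate}
\sum_{t=1}^Tg_{t,i}(w_i^*-w_{t,i})=L_i\,(1+u_i\theta_T-W_T)
\leq L_i+|u_i|\sqrt{L_i\,G_{T,i}\ln\left(1+G_{T,i}^2u_i^2/L_i^2\right)}~.
\end{equation}

All the expectations below are finite, because $|x_{t+1}|\leq W_t\leq2^t$ and $F$ is continuous. By
\eqref{eq:wqc}, or by the definition of subgradient with $\tau=1$ in the convex case, we have
$\tau(F(\bw_t)-F(\bw^*))\leq\E_t[\bg_t^\top(\bw^*-\bw_t)]$. Taking expectations and averaging over
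$t$,
\[
\E[F(\bw_I)]-F(\bw^*)\leq\frac{1}{\tau T}\sum_{i=1}^d\E\left[\sum_{t=1}^Tg_{t,i}(w_i^*-w_{t,i})\right].
\]
The stated bound follows from \eqref{eq:coordinate} and $\E[\sqrt{X}]\leq\sqrt{\E[X]}$. Finally, if
$F$ is convex, Jensen's inequality gives $\E[F(\bar{\bw}_T)]\leq\E[F(\bw_I)]$.
\end{proof}

\end{document}
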